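# Optimal multiple recruitment in the Markov model of respondent-driven sampling

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Goel and Salganik showed that the variance of the respondent-driven sampling (RDS) estimator can decay more slowly than $1/n$ when every participant recruits two others. We determine how small the variance can be made by distributing coupons adaptively. We use the Markov model, with one stationary seed and bounded numbers of recruits that are independent of participants' traits. A coupon rule acts wave by wave, sees only the recruitment tree, and must reach $n$ participants with a prescribed probability. Let $\beta$ be the second eigenvalue of the two-group network and $\tau=1/(1-\beta)$. Above the critical threshold, the least bottleneck contribution to the variance attainable in $H$ waves has order $\beta^{2H}+\min\{1,\tau(1+\kappa\log\tau)/n\}$. The explicit constant $\kappa$ is positive exactly when recruitment can die out under the largest allotment of coupons. In that case, with no deadline and with $n\to\infty$ before $\tau\to\infty$, the least worst-case design effect is asymptotic to $2\kappa\tau\log\tau$. Not knowing $\tau$ multiplies the optimal constant by exactly $1/\log 2$.

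KEY WORDS: controlled branching processes; design effect; hidden populations; Markov chain Monte Carlo; respondent-driven sampling; spectral gap

## 1. INTRODUCTION

HIV surveillance depends on surveys of groups, such as people who inject drugs, for which no sampling frame exists. Respondent-driven sampling (RDS) reaches these groups by giving each participant coupons with which to enroll acquaintances [1]. Many participants enroll no one, so a study that issues one coupon per person soon stops. Issuing several keeps the study going, but places participants close together in the recruitment tree, where their responses are correlated.

Goel and Salganik [2, Theorem 4.2] quantified this loss for a two-group network and a complete binary tree. If the second eigenvalue $\beta$ exceeds $1/\sqrt2$, the variance has order $n^{-\log_2(1/\beta^2)}$, up to a logarithmic factor. Rohe [3] extended the result to reversible chains and Galton–Watson trees of mean $m$, locating the threshold at $m\beta^2=1$. Yan *et al.* [4] found limit laws above this threshold. Weibel [5] showed that a single chain is the best tree for reversible kernels, but a long single chain cannot be grown when participants may fail to recruit. Roch and Rohe [6] recovered the rate $1/n$ on binary trees by changing to an estimator that uses the covariance matrix.

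These results take the tree, or its distribution, as given. The choice of coupons has been studied by Bayesian simulation [7], and as a sequential problem with cumulative rewards [8, 9]. To our knowledge, the least variance compatible with keeping a study alive has not been determined.

We determine it for the standard estimator in the Markov model, among rules that act wave by wave and do not look at traits. Theorem 3.1 gives the order of the least variance above the threshold, uniformly in the sample size, the number of waves and the strength of the bottleneck. The rate of Goel and Salganik is the special case in which the deadline forces a binary tree. Theorem 4.1 gives exact asymptotic constants when chains can die and there is no deadline, both when the bottleneck is known and when it is not.

Several ingredients are borrowed. A Galton–Watson process capped at $b$ individuals survives for a time exponential in $b$ [10, 11], which suggests the logarithm in our results. Our lower bounds show that no adaptive rule avoids it. Writing correlations on a tree as an energy is standard [12]. Dyadic blocks are familiar from hierarchical contact processes [13], and doubling with a random offset from online algorithms [14].

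Section 2 sets up the model. Section 3 treats deadlines and failure to recruit, Section 4 treats unknown community structure, and Section 5 discusses the findings. Lower bounds are proved in Appendix A and upper bounds in Appendix B.

## 2. RDS AS A CONTROLLED BRANCHING PROCESS

### 2.1. Coupon rules

A participant given $j\in\{0,\dots,J\}$ coupons recruits a number of people distributed as $\xi_j\in\{0,\dots,j\}$. We assume that these laws are known and stochastically non-decreasing in $j$. Put
$$m_j=\mathbb E\xi_j,\qquad \varphi_j(z)=\mathbb Ez^{\xi_j},$$
and assume $m=m_J>1$.

The seed forms wave 0. A *rule* assigns $j(u)$ coupons to each member $u$ of wave $t$, using the tree up to wave $t$, its earlier choices and independent randomization. The members then recruit independently according to their allotments. The sample $T$ consists of the first $n$ participants, ordered by wave and lexicographically within waves, or of all participants if there are fewer than $n$. The rule *succeeds* if $|T|=n$, and $\mathbb E^*$ denotes expectation given success.

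The *full rule* gives everyone $J$ coupons. It produces a Galton–Watson tree, whose extinction probability we call $\eta$. The tree of any other rule can be coupled to lie inside this one. Fix $\sigma\in(0,1-\eta)$. A rule is *admissible* if it succeeds with probability at least $\sigma$. It *meets the deadline* $H\le\infty$ if it recruits no one after wave $H$.

### 2.2. Variance

Given $T$, the individuals sampled follow a random walk on a connected, undirected, weighted network. The seed has the stationary distribution $\pi$, and each recruit is an independent step from the recruiter. Write $l(u,v)$ for distance in the tree and
$$Q_\beta(U)=\sum_{u,v\in U}\beta^{\,l(u,v)},\qquad \tau=\frac1{1-\beta}.$$

The two-group model of [2] has equal groups with prevalences $p_A,p_B$, and a step changes group with probability $(1-\beta)/2$. The RDS estimator $\hat p$ of $p=(p_A+p_B)/2$ is then the sample proportion. With $\Delta=(p_A-p_B)/2$, Lemma 4.1 of [2] says that, given success,
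$$\operatorname{Var}(\hat p)=\frac{p-p^2-\Delta^2}{n}+\Delta^2\,\frac{\mathbb E^*Q_\beta(T)}{n^2}.\tag{1}$$

Now take any network whose non-trivial eigenvalues $\lambda_i$ lie in $[-\beta,\beta]$, with orthonormal eigenfunctions $\psi_i$. Given a tree of size $n$, the sample mean of a function $f$ has variance $n^{-2}\sum_i\langle f,\psi_i\rangle_\pi^2Q_{\lambda_i}(T)$ [3, Theorem 2.1]. Since $Q_{\lambda_i}\le Q_\beta$, the quantity
$$D_n(\beta)=\mathbb E^*Q_\beta(T)/n$$
is the largest design effect of a sample mean over these networks, relative to independent draws from $\pi$. The two-group model with $p_A=1$ and $p_B=0$ attains it.

We use the following standard identity. Here $o$ is the seed, and $u\succeq v$ means that $u$ is $v$ or a descendant of $v$.

**Lemma 2.1**

For real numbers $z_u$ on a finite rooted tree, put $A_v=\sum_{u\succeq v}\beta^{l(u,v)}z_u$. Then
$$\sum_{u,v}z_uz_v\beta^{l(u,v)}=\beta^2A_o^2+(1-\beta^2)\sum_vA_v^2.$$

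Unless stated otherwise, $A_v$ is computed with $z\equiv1$.

## 3. EFFECTS OF DEADLINES AND OF FAILURE TO RECRUIT

Suppose first that $\eta>0$. A participant with $j$ coupons, whose descendants all receive $J$, has a finite line of descent with probability $\varphi_j(\eta)$. Thus $\iota_j=-\log\varphi_j(\eta)$ measures protection against extinction, while $m_j$ measures its cost in sample size. Define
$$\Phi(z)=\max\Big\{\sum_jx_j\iota_j:\ x_j\ge0,\ \sum_jx_j=1,\ \sum_jx_jm_j=z\Big\},\qquad \kappa=\frac1{\Phi(1)}.$$
Logarithms are natural unless marked otherwise. When $\eta=0$ we set $\kappa=0$.

The function $\Phi$ is concave and non-negative on $[0,m]$, and is largest at $m$. A supporting line at 1 therefore has non-negative slope and intercept. Hence there is an $\alpha\in[0,1]$ with
$$\kappa\iota_j\le\alpha+(1-\alpha)m_j\qquad(0\le j\le J).\tag{2}$$

An *$r$-family* is a non-empty set consisting of all descendants in $T$ of one participant at distance exactly $r$. The *mass* of a family $\Gamma$ is
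$$M(\Gamma)=\alpha|\Gamma|+(1-\alpha)\,\#\{\text{recruits of }\Gamma\text{ in }T\}.$$
The $r$-families are disjoint, so their total mass is at most $n$. Few of them can have small mass, whatever the rule does.

**Lemma 3.1**

Suppose $\eta>0$. For each $\varepsilon\in(0,1)$ there are $C,\gamma>0$ such that, for every rule, every $n$ and every $r\ge2$, the expected number of $r$-families of mass less than $(1-\varepsilon)\kappa\log r$ is at most $Cnr^{-\gamma}$.

Taking $r$ near $\tau$ leads to a lower bound on the variance, which a suitable rule matches.

**Theorem 3.1**

Fix $\beta_0\in(m^{-1/2},1)$. Let $\beta\in[\beta_0,1)$, and let $n$ and $H$ be such that some admissible rule meets the deadline $H$. In the two-group model, the infimum of $\operatorname{Var}(\hat p)$ over these rules is $(p-p^2-\Delta^2)/n+\Delta^2V$, where
$$V=\inf\frac{\mathbb E^*Q_\beta(T)}{n^2}\ \asymp\ \beta^{2H}+\min\Big\{1,\ \frac{\tau(1+\kappa\log\tau)}{n}\Big\}.$$
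The implied constants depend only on $\beta_0$, $\sigma$ and the laws of the $\xi_j$.

If $J=2$, $\xi_2\equiv2$ and $n=2^{H+1}-1$, success forces the complete binary tree. The first term then dominates, and $V\asymp n^{-\log_2(1/\beta^2)}$. This is the rate of [2, Theorem 4.2] without its logarithmic gap. That special case is elementary; the new content is the optimization over rules.

The theorem separates two costs. Slow decay in $n$ comes from the deadline, and disappears once $H\ge\frac12\tau\log n$. The risk of extinction costs only a factor of order $\log\tau$ relative to a single chain, but no extension of the deadline removes that factor.

## 4. EFFECTS OF UNKNOWN COMMUNITY STRUCTURE

The rule behind Theorem 3.1 depends on $\beta$, which is seldom known in advance. In this section $\eta>0$ and there is no deadline. A *design* is a sequence of rules, one for each $n$, that are admissible for all large $n$. Its worst-case design effect is
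$$D(\beta)=\limsup_{n\to\infty}D_n(\beta).$$

### 4.1. A nested design

Fix $0<\varepsilon<\min\{1/4,(m-1)/2\}$. Choose a list of $d$ allotments over which the average of $m_j$ lies in $[1+\varepsilon,1+2\varepsilon]$ and the average of $\iota_j$ is at least $(1-\varepsilon)/\kappa$. A rational approximation to a maximizer for $\Phi(1+3\varepsilon/2)$ gives such a list.

Let $b_0\ge2$ be a multiple of $d$, put $b_k=2^kb_0$, and let $K\ge0$ be least with $b_K\ge n^{1/4}$. The researcher files participants in $2^K$ *cells*, which are bookkeeping labels unrelated to the network. A *block of level $k$* is a dyadic interval of $2^k$ cells, and has *quota* $b_k$. It is *short* in a given wave if it has fewer members than its quota.

The seed starts in the first cell, and each recruit starts in the recruiter's cell. In every wave before $H_n=\lceil(1+\varepsilon)n/b_K\rceil$, do the following.

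1. *Transfers.* While some block that is not short has an empty half, move $b_0$ members from the other half to each cell of the empty half. Choose them so that $\min\{\text{size},\text{quota}\}$ is unchanged for every block contained in the donating half.
2. *Ordinary allotments.* In each cell that is not short, allot $b_0/d$ copies of the list to $b_0$ members. Everyone else is allotted zero.
3. *Rescues.* In each short cell, raise every allotment to $J$. In each block with a short half, raise the allotments of $\min\{\text{size},\text{quota}\}$ members to $J$.

No coupons are issued in wave $H_n$.

Step 1 is possible. Working upward through the donating half, reserve in each block a set of $\min\{\text{size},\text{quota}\}$ members that contains the sets reserved in its halves. A donating half of level $k$ has at least $2b_k$ members, of whom only $b_k$ are reserved. The step ends because each transfer reduces the number of empty cells.

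### 4.2. Analyzing the design

**Lemma 4.1**

There is a $b(\varepsilon)$ such that the following holds for $b_0\ge b(\varepsilon)$. The success probability of the nested design tends to $1-\eta$. For every $\beta\in(0,1)$ and every $k$ with $b_k\ge\kappa\log\tau/(1-3\varepsilon)$,
$$D(\beta)\le(1+O(\varepsilon))\,2\tau b_k,$$
where the constant in $O(\varepsilon)$ is absolute.

If $\tau$ is known, $b_0$ can be matched to $\kappa\log\tau$. Otherwise the quotas overshoot by a factor between 1 and 2, which a random offset averages to $1/\log2$. No design can avoid this loss.

**Theorem 4.1**

Suppose $\eta>0$. With infima over all designs:

(i) $\displaystyle\lim_{\beta\to1}\ \inf\ \frac{D(\beta)}{\tau\log\tau}=2\kappa$.

(ii) $\displaystyle\inf\ \limsup_{\beta\to1}\ \frac{D(\beta)}{\tau\log\tau}=\frac{2\kappa}{\log2}$.

The infimum in (ii) is approached by designs that have $D(\beta)<\infty$ for every $\beta<1$, and whose success probability tends to the largest possible limit, $1-\eta$.

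For example, Table I of [2] has $J=3$ and probabilities $\frac13,\frac16,\frac16,\frac13$ of 0, 1, 2 and 3 recruits, so $\eta=1/2$. Suppose also that $\xi_j$ is distributed as $\min\{\xi_3,j\}$. Then
$$\Phi(1)=\tfrac13\log\tfrac32+\tfrac23\log\tfrac{24}{13},\qquad\kappa\approx1.84,$$
and the constants in (i) and (ii) are about 3.68 and 5.31. The maximizing allotment gives one coupon to a third of the participants and two to the rest. The third coupon is needed only for rescues.

## 5. CONCLUSION

### 5.1. Summary

When recruitment can die out, four schemes compare as follows for large samples and strong bottlenecks.

*Single recruitment.* The design effect is about $2\tau$, but the probability of success tends to zero.

*Full allotment.* The success probability tends to $1-\eta$, but the design effect is unbounded in $n$ when $m\beta^2>1$ [2, 3].

*Best design for a known bottleneck.* The same success probability is attained with design effect about $2\kappa\tau\log\tau$.

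*Best design for an unknown bottleneck.* The optimal guarantee becomes $2\kappa\tau\log_2\tau$.

### 5.2. Implications and directions for further research

*Estimators.* The lower bound in Theorem 3.1 also holds for non-negative weights determined by the tree, so discarding early waves does not evade it. It does not cover signed weights, such as those of generalized least squares [6].

*Assumptions.* We assume sampling with replacement, recruitment counts independent of traits, and coupons issued in a participant's own wave. Rules that return later to earlier participants are not covered. On networks with unequal degrees our statements concern sample means, including the inverse-probability-weighted mean, and not ratios of such means.

*Small samples.* Theorem 4.1 takes $n\to\infty$ first, and we have not optimized the constants in Theorem 3.1. The best rule for a study of a few hundred people remains to be found.

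## APPENDIX A: PROOFS OF THE LOWER BOUNDS

In both appendices, $C$, $\gamma$ and the constants in $\lesssim$ may depend on the laws of the $\xi_j$, on $\sigma$, and on $\beta_0$ or $\varepsilon$ where these appear. We use Chernoff's bound: a sum of independent $[0,J]$-valued variables with mean $\mu$ is below $(1-\delta)\mu$ with probability at most $e^{-\delta^2\mu/(2J)}$.

The *height* of $v$ is its greatest distance to a descendant in $T$. Let $S_r$ be the subtree of vertices of height at least $r$, and let $N_r=|S_r|$. These vertices correspond one-to-one to the $r$-families. Vertices of equal height have disjoint sets of descendants, so
$$\#\{v:\ v\text{ has height }r'\}\le n/r\qquad(r'\ge r).\tag{A1}$$

### Proof of Lemma 2.1

Suppose the most recent common ancestor of $u$ and $u'$ lies in wave $t$. The coefficient of $z_uz_{u'}$ on the right is
$$\beta^{l(u,u')}\Big(\beta^{2t+2}+(1-\beta^2)\sum_{i=0}^t\beta^{2i}\Big)=\beta^{l(u,u')}.\qquad\square$$

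### Proof of Lemma 3.1

Put $\delta=\varepsilon/2$, $\eta_0=0$ and $\eta_{h+1}=\varphi_J(\eta_h)$, so that $\eta_h\uparrow\eta$. Condition on the history through the allotments of wave $t$. This determines the families in wave $t$. A set $\Gamma$ in that wave has no descendants in wave $t+h+1$ with probability at least
$$\prod_{u\in\Gamma}\varphi_{j(u)}(\eta_h).$$
This follows by induction on $h$, because $\varphi_j\ge\varphi_J$ on $[0,1]$.

Fix $h$ with $-\log\varphi_j(\eta_h)\le(1+\delta)\iota_j$ for all $j$; if $\iota_j=0$, both sides vanish. Put
$$\mu(\Gamma)=\sum_{u\in\Gamma}\big(\alpha+(1-\alpha)m_{j(u)}\big).$$

Suppose an $r$-family has $\mu(\Gamma)\le(1-\delta)\kappa\log r$. By (2), the product above is at least $r^{-(1-\delta^2)}$. So with at least this conditional probability, the vertex defining $\Gamma$ has height between $r$ and $r+h$. By (A1) there are never more than $(h+1)n/r$ such vertices. The expected number of these families is therefore at most $(h+1)nr^{-\delta^2}$.

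For any other family, let $M^+(\Gamma)$ be its mass computed with all its recruits, whether or not they belong to $T$. Its conditional mean is $\mu(\Gamma)$. By Chernoff's bound, $M^+(\Gamma)<(1-\delta)^2\kappa\log r$ has conditional probability at most $r^{-\gamma}$. There are at most $n$ families, and $(1-\delta)^2\ge1-\varepsilon$.

Finally, $M=M^+$ unless the family lies in the last two waves of $T$. By (A1), at most $2n/r$ families do. $\square$

Since the total mass is at most $n$, every admissible rule satisfies
$$\mathbb E^*N_r\le n\Big(\frac1{(1-\varepsilon)\kappa\log r}+Cr^{-\gamma}\Big)\qquad(\eta>0).\tag{A2}$$

### Proof of the lower bound in Theorem 3.1

On success, Lemma 2.1 gives $Q_\beta(T)\ge A_o^2\ge n^2\beta^{2H}$.

Next put $r=\lceil\tau\rceil\ge2$, so that $\beta^r\gtrsim1$. If half the sample lies in waves up to $2r$, then $Q_\beta(T)\ge A_o^2\gtrsim n^2$. Otherwise half the sample has ancestors at all distances from $r$ to $2r$, and these ancestors lie in $S_r$. Then $\sum_{v\in S_r}A_v\gtrsim n\tau$, and Cauchy–Schwarz gives $Q_\beta(T)\gtrsim n^2\tau/N_r$.

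In both cases $Q_\beta(T)/n^2\gtrsim\tau/(\tau+N_r)$. We have $\mathbb E^*N_r\lesssim n/(1+\kappa\log\tau)$, by (A2) if $\eta>0$ and by $N_r\le n$ otherwise. Jensen's inequality completes the proof. The same argument applies to non-negative weights $z_u$ summing to $n$, with "half the sample" measured by weight. $\square$

### Proof of the lower bound in Theorem 4.1(i)

Fix $\beta$ and put $r=\lceil\tau/\log\tau\rceil$. For fixed $s$, all but $O(1)$ participants lie beyond wave $r+s$. Hence
$$\sum_{v\in S_r}A_v\ge(n-O(1))\sum_{k=r}^{r+s}\beta^k.$$
Apply Lemma 2.1, Cauchy–Schwarz, Jensen's inequality and (A2). Letting $n\to\infty$ and then $s\to\infty$ gives, for every design,
$$D(\beta)\ge(1+\beta)\tau\beta^{2r}\Big(\frac1{(1-\varepsilon)\kappa\log r}+Cr^{-\gamma}\Big)^{-1}.$$
As $\beta\to1$ the right side is $(1-\varepsilon+o(1))2\kappa\tau\log\tau$, and $\varepsilon$ is arbitrary. $\square$

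### Proof of the lower bound in Theorem 4.1(ii)

We test the design at many values of $\beta$ and average. Fix $\varepsilon\in(0,1)$ and positive integers $q,L$. For large $x$ put
$$\rho=2^{1/q},\qquad\theta=\frac1{q(\rho-1)},\qquad x_i=x\rho^i,\qquad r_i=\big\lceil e^{x_i/((1-\varepsilon)\kappa)}\big\rceil\quad(0\le i\le L).$$
Note that $\theta\le2$, and that $\theta\to1/\log2$ as $q\to\infty$. We work on the event of success. In this proof $C$ may also depend on $q$ and $L$, and $O(1)$ means bounded as $n\to\infty$ with $x$ fixed.

Call an $r_i$-family *light* if its mass is below $x_i$. Let $\Lambda$ be the number of light families, summed over $0\le i\le L$. Lemma 3.1 and the bound on total mass give
$$\mathbb E^*\Lambda\le Cnr_0^{-\gamma},\qquad x_iN_{r_i}\le n+x_i\Lambda.\tag{A3}$$

Let $\mathcal F_i$ consist of the $r_i$-families in waves $t\ge r_L$. These partition each such wave, and the partitions coarsen as $i$ increases. So the indices $i$ for which a given set $\Gamma$ belongs to $\mathcal F_i$ form an interval $[i_-(\Gamma),i_+(\Gamma)]$. Define
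$$\lambda_i(\Gamma)=\min\{x_{i_+(\Gamma)},2x_i\},\qquad Y_i=\frac1{x_i}\sum_{\Gamma\in\mathcal F_i}\big(2\lambda_i(\Gamma)M(\Gamma)-\lambda_i(\Gamma)^2\big).$$

*Step 1: a bound for nested partitions.* We claim that
$$\sum_{i=1}^LY_i\ge(\theta L-2q)n-Cx\Lambda-O(1).\tag{A4}$$

Fix a set $\Gamma$ of mass $M$ that belongs to exactly $e\ge1$ of $\mathcal F_1,\dots,\mathcal F_L$. Call it *regular* if $M\ge x_{i_+}$ and, when $i_-\ge1$, also $M\ge2x_{i_--1}$. When $i_-\ge1$, the set $\Gamma$ is a union of at least two members of $\mathcal F_{i_--1}$. An irregular set is therefore light at index $i_+$, or contains a light family at index $i_--1$. Hence there are at most $2\Lambda$ irregular sets. Each has $M\le2x_L$, so its contribution to the sum in (A4) is at least $\theta eM-Cx$.

If $\Gamma$ is regular and $i_-\ge1$, then $\lambda_i/M\le\min\{1,\rho^e/2\}$. Its contribution is thus at least
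$$M\big(2-\min\{1,\rho^e/2\}\big)\sum_{k=0}^{e-1}\min\{\rho^k,2\}.\tag{A5}$$
For $e\ge q$, this equals $M(\theta q+2(e-q))\ge\theta eM$. For $e<q$, put $z=\rho^e$ and use
$$(2-z/2)(z-1)\ge\log_2z\qquad(1\le z\le2).$$
To check this inequality, note that the difference vanishes at both endpoints. Its derivative, $5/2-z-1/(z\log2)$, is concave and positive at 1, so it changes sign only once. It follows that (A5) is again at least $M\log_2z/(\rho-1)=\theta eM$.

If $\Gamma$ is regular and $i_-=0$, its contribution is at least
$$M\sum_{k<e}\min\{\rho^k,2\}\ge\theta(e-q)M.$$
These sets are disjoint, so their total shortfall from $\theta eM$ is at most $2qn$. Since $\sum_\Gamma eM=Ln-O(1)$, (A4) follows.

*Step 2: $\lambda_i$ rarely increases along the tree.* Fix $i\ge1$, and write $r=r_{i-1}$, $R=r_i$ and $s=\lceil x^2r\rceil$. For $y\in S_R$, let $\lambda(y)$ be the value of $\lambda_i$ on its $R$-family. For the $O(1)$ vertices whose family lies before wave $r_L$, put $\lambda(y)=2x_i$.

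Suppose $\lambda$ increases from $y'$ to a child $y''\in S_R$, and let $\Gamma',\Gamma''$ be their families. Then there is an index $k>i$ with $\Gamma''\in\mathcal F_k$ and $\Gamma'\notin\mathcal F_k$. Let $z''$ be the vertex whose $r_k$-family is $\Gamma''$, and let $z'$ be its parent. Given $k$, the vertex $z''$ determines the edge $y'y''$. There are two cases.

- *The vertex $z''$ has a sibling in $S_{r_k}$.* The number of such vertices is at most twice the number of leaves of $S_{r_k}$, hence at most $2n/R$ by (A1).
- *It has no such sibling.* The $r_k$-family of $z'$ strictly contains $\Gamma'$, so it contains the $R$-family of some $y^*\ne y'$. Any recruit in $T$ of this last family would descend from $z''$, and so would belong to $\Gamma''$. This is impossible, because $\Gamma''$ descends from $y'$. Thus $y^*$ has height exactly $R$. Given $k$, it determines $z'$ and hence $z''$, so this case occurs at most $n/R$ times.

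Therefore $\lambda$ increases along at most $3Ln/R$ edges of $S_R$. Let $\bar\lambda(y)$ be the maximum of $\lambda$ over $y$ and its descendants in $S_R$ within distance $s$. Each increasing edge affects at most $s$ vertices, so
$$\sum_{y\in S_R}\bar\lambda(y)^2\le\sum_{\Gamma\in\mathcal F_i}\lambda_i(\Gamma)^2+12Lx_i^2\,ns/R+O(1).\tag{A6}$$

*Step 3: comparison with the variance.* For $v\in S_r$ in wave $R-r$ or later, let $w(v)$ be the value of $\bar\lambda$ at the ancestor of $v$ at distance $R-r$. Put $w=0$ elsewhere. This ancestor map is onto $S_R$, so
$$\sum_vw(v)^2\le\sum_{y\in S_R}\bar\lambda(y)^2+4x_i^2(N_r-N_R).\tag{A7}$$

Take $\tau_i=xr$, $\beta_i=1-1/\tau_i$ and $t_i=\sum_{k=r+1}^{r+s}\beta_i^k$. Let $u$ lie beyond wave $r_L+s$, and let $v$ be its ancestor at a distance between $r+1$ and $r+s$. By the definition of $\bar\lambda$, the value $w(v)$ is at least $\lambda_i$ of the family containing $u$, and at least $\lambda_i$ of the family containing the recruiter of $u$. Weight these two bounds by $\alpha$ and $1-\alpha$, and sum over $u$ and $v$. With $A_v$ computed at $\beta_i$, this gives
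$$\sum_vw(v)A_v\ge t_i\sum_{\Gamma\in\mathcal F_i}\lambda_i(\Gamma)M(\Gamma)-O(1).$$
Now use $A_v^2\ge2t_iw(v)A_v-t_i^2w(v)^2$ in Lemma 2.1. With (A6) and (A7), we obtain
$$\frac{Q_{\beta_i}(T)}{(1-\beta_i^2)t_i^2x_i}\ge Y_i-4x_i(N_{r_{i-1}}-N_{r_i})-Cn\,\frac{x^3r_{i-1}}{r_i}-O(1).\tag{A8}$$

*Step 4: averaging.* Summation by parts and (A3) give
$$\sum_{i=1}^Lx_i(N_{r_{i-1}}-N_{r_i})\le\big(2+L(\rho-1)\big)n+Cx\Lambda.$$
Average (A8) over $i$, insert (A4), take $\mathbb E^*$, divide by $n$ and let $n\to\infty$. Both $xr_0^{-\gamma}$ and $x^3r_{i-1}/r_i$ vanish as $x\to\infty$, so
$$\frac1L\sum_{i=1}^L\frac{D(\beta_i)}{(1-\beta_i^2)t_i^2x_i}\ge\theta-\frac{2q+8}L-4(\rho-1)-o(1)\qquad(x\to\infty).$$
In this limit $t_i\sim\tau_i$ and $x_{i-1}\sim(1-\varepsilon)\kappa\log\tau_i$. Each denominator is therefore at least $(1-\varepsilon-o(1))2\kappa\tau_i\log\tau_i$. Hence
$$\limsup_{\beta\to1}\frac{D(\beta)}{2\kappa\tau\log\tau}\ge(1-\varepsilon)\Big(\theta-\frac{2q+8}L-4(\rho-1)\Big).$$
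Let $L\to\infty$, then $q\to\infty$, and then $\varepsilon\to0$. $\square$

## APPENDIX B: PROOFS OF THE UPPER BOUNDS

We use a classical fact [15, Chapter I]. For a Galton–Watson process $Z_t$ with bounded offspring and mean $m>1$, the ratio $Z_t/m^t$ converges almost surely and in $L^2$, and the limit is almost surely positive on survival.

Let $T^+\supseteq T$ be the whole tree grown by a rule. Then $Q_\beta(T)\le Q_\beta(T^+)$.

### Proof of the upper bound in Theorem 3.1

*Stages.* For large constants $C_1,C_2$, put
$$R=\lceil C_1\tau\rceil,\qquad g=\beta^{-3R/2},\qquad G=\Big\lceil\frac{2g}{1-\eta}\Big\rceil,\qquad b=G+\lceil C_2\kappa\log R\rceil.$$
A *stage* starts from one participant, its *founder*, in relative wave 0. In each of the relative waves $0,\dots,R-1$, exactly $\min\{\text{size},b\}$ members receive $J$ coupons and the rest receive none.

We claim that, with probability at least $(1-\eta)/2$, every relative wave from $\lceil0.9R\rceil$ to $R$ has at least $b$ members. Since $g\le m^{3R/4}$, we have $b=O(m^{3R/4})$. So the stage reaches size $b$ by wave $0.9R$ with probability at least $1-\eta-o(1)$ as $R\to\infty$. A fall below $b$ in a given later wave is impossible if $\eta=0$. If $\eta>0$, it has probability at most $e^{-\gamma b}\le R^{-2}$ for large $C_2$. Choosing $C_2$ and then $C_1$ proves the claim.

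With these constants fixed, $\beta^R$ is bounded away from 0 and 1. Consequently $G\lesssim1$ and $Rb\asymp\tau(1+\kappa\log\tau)$.

If relative wave $R$ has at least $G$ members, toss a coin to decide whether $G$ of them become new founders. All other members of that wave receive no coupons. By the claim, the coin can be weighted so that the mean number of new founders is exactly $g$. Founders then form a Galton–Watson process whose $i$th generation has $L^2$ norm $O(g^i)$.

For $\ell\ge1$, *rule $(h,\ell)$* follows the full rule until wave $h$, makes everyone in that wave a founder, and stops after $\ell$ generations of stages. Put
$$H'=h+\ell R,\qquad\nu=m^hg^\ell Rb.$$

*Success.* A stage recruits at most $JRb$ people, and by the claim it recruits $\gtrsim Rb$ on average. So the last-generation stages descending from one member of wave $h$ have a total size with mean $\gtrsim g^\ell Rb$ and $L^2$ norm $\lesssim g^\ell Rb$. These totals are independent.

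Fix $\sigma'\in(\sigma,1-\eta)$. For some $\delta>0$ and all large $h$, wave $h$ has at least $\delta m^h$ members with probability at least $\sigma'$. Chebyshev's inequality now gives constants $h_0,C_3$ such that rule $(h,\ell)$ is admissible whenever $h\ge h_0$ and $\nu\ge C_3n$. We may choose them so that the full rule stopped at wave $h\ge h_0$ is also admissible whenever $m^h\ge C_3n$.

*Variance.* Compute $A_v$ in $T^+$. Since $\beta^Rg=\beta^{-R/2}$ exceeds 1 by a fixed margin, a founder $v$ of generation $k<\ell$ has
$$\|A_v\|_2\lesssim Rb\,(\beta^Rg)^{\ell-k}.$$
In each wave of its stage, the values $A_u$ sum to at most $\beta^{-R}A_v$. Also $(1-\beta^2)(R+1)\lesssim1$. Hence the expected contribution of all stages to Lemma 2.1 is at most a constant times
$$\sum_{k<\ell}m^hg^k(Rb)^2(\beta^Rg)^{2(\ell-k)}=\nu Rb\sum_{k<\ell}\beta^{R(\ell-k)/2}\lesssim\nu Rb.$$

A vertex $v$ in wave $t\le h$ has
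$$\|A_v\|_2\lesssim(m\beta)^{h-t}Rb\,(\beta^Rg)^\ell=\nu\beta^{H'}(m\beta)^{-t}.$$
Wave $t$ has mean size $m^t$, and $\sum_t(m\beta^2)^{-t}\lesssim1$. Therefore
$$\mathbb EQ_\beta(T^+)\lesssim\nu^2\beta^{2H'}+\nu Rb.\tag{B1}$$
For the full rule stopped at wave $h$, the same calculation gives
$$\mathbb EQ_\beta(T^+)\lesssim(m\beta)^{2h}.\tag{B2}$$

*Choice of rule.* If $n<Rb$, the bound $Q_\beta(T)\le n^2$ suffices. So assume $n\ge Rb$, and let $h^*$ be the least $h\ge h_0$ with $m^h\ge C_3n$.

If $H<h^*+R$, use the full rule stopped at wave $\min\{H,h^*\}$. It is admissible, either by the choice of $h^*$ or because it dominates every rule meeting the deadline. By (B2), $\mathbb EQ_\beta(T^+)\lesssim n^2\beta^{2H}$.

Otherwise, let $h(\ell)\le h^*$ be the least $h\ge h_0$ for which $\nu\ge C_3n$. It is non-increasing in $\ell$. Take the first $\ell\ge1$ for which
$$h(\ell)=h_0\qquad\text{or}\qquad h(\ell+1)+(\ell+1)R>H.$$
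Rule $(h(\ell),\ell)$ is admissible and meets the deadline. It also has $\nu\asymp n$. This follows from minimality of $h(\ell)$ if $h(\ell)>h_0$, from $h(\ell-1)>h_0$ if $h(\ell)=h_0$ and $\ell>1$, and from $Rb\le n$ in the remaining case.

Under the first alternative, $\beta^{2H'}\le g^{-\ell}\lesssim Rb/n$. Under the second, $H'>H-R$, so $\beta^{2H'}\lesssim\beta^{2H}$. Thus (B1) is $\lesssim n^2\beta^{2H}+nRb$. Conditioning on success costs a factor of at most $1/\sigma$, and (1) completes the proof. $\square$

### Proof of Lemma 4.1

Constants $C$ and $\gamma$ here do not depend on $b_0$, $\beta$ or $n$. Cells and sizes are taken after the transfers of each wave. A block is *refilled* when a transfer brings it members from outside. This happens only when it is empty, and leaves it at its quota. Apart from refills, transfers do not change $\min\{\text{size},\text{quota}\}$ for any block.

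*Step 1: protection of blocks.* Every member of a short block receives $J$ coupons, since that block is a short cell or has a short half. A level-$k$ block $B$ that is not short satisfies
$$\sum_{u\in B}m_{j(u)}\ge(1+\varepsilon)b_k,\qquad\sum_{u\in B}\iota_{j(u)}\ge(1-\varepsilon)b_k/\kappa.\tag{B3}$$
For a cell, this follows from the choice of the list. If neither half of $B$ is short, it follows by induction. Otherwise $b_k$ members receive $J$ coupons, and we use $m\ge1+\varepsilon$ and $\iota_J\ge1/\kappa$.

While short and non-empty, $B$ therefore evolves as under the full rule. After a wave in which $B$ is not short, the probability that it dies out before next meeting its quota is at most
$$\prod_{u\in B}\varphi_{j(u)}(\eta)\le e^{-(1-\varepsilon)b_k/\kappa}.$$
At most one death precedes the first wave in which $B$ meets its quota, and successive refills are separated by a death. Thus
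$$\mathbb E\,\#\{\text{refills of }B\}\le2+H_ne^{-(1-\varepsilon)b_k/\kappa}.\tag{B4}$$

*Step 2: time spent short.* By (B3) and Chernoff's bound, a level-$k$ block that meets its quota is short in the next wave with probability at most $e^{-\gamma b_k}$. A spell of being short and non-empty starts in this way or at wave 0. During the spell the size has drift at least $m-1$, and it cannot jump above $Jb_k$. By optional stopping, the spell has mean length at most $Jb_k/(m-1)$.

If $B$ is empty and the wave is not, the smallest non-empty block containing $B$ has an empty half. That block must be short, since otherwise a transfer would have occurred. So the expected number of non-empty waves in which $B$ is short is at most
$$C\sum_{i=k}^Kb_i\big(1+H_ne^{-\gamma b_i}\big)\le C\big(b_K+H_ne^{-\gamma b_k/2}\big).\tag{B5}$$

Under the full rule, the top block reaches its quota with probability at least $1-\eta$. Its initial spell has mean length $O(b_K)=o(H_n)$. Afterwards it meets its quota through wave $H_n$, except with probability $H_ne^{-\gamma b_K}\to0$. Since $b_KH_n\ge(1+\varepsilon)n$, the success probability is at least $1-\eta-o(1)$. Comparison with the full rule gives the matching upper limit.

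*Step 3: counting close pairs.* Divide the non-seed participants into classes. The class $U_*$ contains those whose recruiter was not selected in any rescue. For $0\le i\le K$, the class $U_i$ contains those whose recruiter was selected in a rescue at level $i$ and at no lower level.

For a class $U$, let $Z_t(B)$ count its members whose recruiter lies in wave $t$ and block $B$. If $B$ has level $a$, then $Z_t(B)\le Jb_a$, provided that $a\ge i$ when $U=U_i$. Fix such a level $a$.

Write $u^-$ for the recruiter of $u$. Then $l(u,v)\ge l(u^-,v^-)$, and distance in the tree is at least the difference of waves. Since $\sum_{t\in\mathbb Z}\beta^{|t|}\le2\tau$, pairs whose recruiters share a level-$a$ block contribute at most $2\tau\sum_{B,t}Z_t(B)^2$ to $Q_\beta(U)$.

For any other pair, $u^-$ and $v^-$ lie in the two halves $B,B'$ of some block, and these halves have a level $a'\ge a$. The most recent common ancestor of $u^-$ and $v^-$ lies outside one of the halves, say $B$. The line from that ancestor to $u^-$ then enters $B$ through a refill, in some wave $t_0$. If the recruiters lie in waves $t$ and $t'$, then
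$$l(u,v)\ge|t-t_0|+|t'-t_0|.$$
So each refill of a level-$a'$ block accounts for at most $2(2\tau Jb_{a'})^2$ of $Q_\beta(U)$. There are $b_K/b_{a'}$ blocks of that level. Summing (B4) over blocks and levels gives, for large $n$,
$$\mathbb EQ_\beta(U)\le2\tau\sum_{B\text{ of level }a}\ \sum_t\mathbb EZ_t(B)^2+C\tau^2\big(b_K^2+ne^{-(1-2\varepsilon)b_a/\kappa}\big).\tag{B6}$$

*Step 4: summing the classes.* Let $k$ be as in the lemma; then $k\le K$ for large $n$. For every $a\ge k$,
$$\tau e^{-(1-2\varepsilon)b_a/\kappa}\le e^{-\varepsilon b_a/\kappa}.$$

For $U_*$, take $a=k$. Given the allotments, $Z_t(B)$ has mean at most $(1+2\varepsilon)b_k$ and variance at most $J^2b_k$. It vanishes if wave $t$ is empty, and wave $t$ is non-empty with probability at most $1-\eta_t$, where $\eta_t\uparrow\eta$ as in Appendix A. Thus
$$\limsup_n\frac{\mathbb EQ_\beta(U_*)}n\le2\tau(1-\eta)(1+\varepsilon)\big((1+2\varepsilon)^2b_k+J^2\big)+C\tau.\tag{B7}$$

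For $U_i$, take $a=\max\{k,i\}$, so that $b_a\le2^ib_k$. A level-$i$ rescue requires a short cell or a short half, and yields at most $Jb_i$ recruits. By (B5), after decreasing $\gamma$,
$$\mathbb E|U_i|\le C\big(b_K^2+ne^{-\gamma b_i}\big).$$
Also $\sum_{B,t}Z_t(B)^2\le Jb_a|U_i|$. Decreasing $\gamma$ again, (B6) gives
$$\mathbb EQ_\beta(U_i)\le Cn\tau b_k\,2^ie^{-\gamma b_i}+C\tau^2b_K^3.\tag{B8}$$

The quadratic form in Lemma 2.1 is non-negative, so $(\mathbb EQ_\beta(\cdot))^{1/2}$ is subadditive over disjoint sets. Apply this to the seed and the classes $U_*,U_0,\dots,U_K$. The square roots of the last terms in (B8) sum to $O(n^{3/8}\log n)=o(\sqrt n)$ for fixed $\tau$. Moreover,
$$\sum_{i\ge0}\big(2^ie^{-\gamma2^ib_0}\big)^{1/2}\to0\qquad(b_0\to\infty).$$
For $b_0$ above a threshold that does not depend on $\beta$, (B7) and (B8) therefore give
$$\limsup_n\frac{\mathbb EQ_\beta(T^+)}n\le(1-\eta)(1+O(\varepsilon))\,2\tau b_k.$$
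Dividing by the success probability proves the lemma. $\square$

### Proof of the upper bounds in Theorem 4.1

Put $y=\kappa\log\tau/(1-3\varepsilon)$. For (i), let $b_0$ be the least multiple of $d$ that is at least $\max\{y,b(\varepsilon)\}$. Apply Lemma 4.1 with $k=0$, let $\beta\to1$, and then let $\varepsilon\to0$.

For (ii), fix $a\ge\max\{b(\varepsilon),1/\varepsilon\}$. Before the study, draw $\omega$ uniformly from $[0,1)$ and set $b_0=d\lceil a2^\omega\rceil$. This design does not depend on $\beta$. The variable $b_0$ takes finitely many values, and for each of them the success probability tends to $1-\eta$. So conditioning on success leaves its law unchanged in the limit. Lemma 4.1 shows that $D(\beta)<\infty$ for every $\beta<1$.

For $y\ge2da$, let $k$ be least with $da2^{\omega+k}\ge y$. Then $da2^{\omega+k}=y2^{\omega'}$, where $\omega'$ is again uniform on $[0,1)$. Hence
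$$\mathbb Eb_k\le(1+\varepsilon)\,y\int_0^12^t\,dt=\frac{(1+\varepsilon)y}{\log2}.$$
Lemma 4.1 now gives $D(\beta)\le(1+O(\varepsilon))\,2\kappa\tau\log\tau/\log2$ for all $\beta$ sufficiently close to 1. Since $\varepsilon$ can be taken arbitrarily small, (ii) follows. $\square$
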